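# An Integral Test for Unconditional Verification of Drift Controls of Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract** Josa-Fombellida and Rincón-Zapatero characterized optimal Markov controls by a parabolic system, and their verification theorem assumes that certain stochastic integrals have mean zero. We study how far this assumption can be removed. The control is the drift of a Brownian motion, the terminal payoff is Lipschitz, and the running cost $c(|u|)$ is smooth and strictly convex, with elasticity bounded away from one. If $\int^\infty r^{-2}\log c(r)\,dr<\infty$, then every classical solution of the conservative form of the system is bounded and optimal, in every dimension, with no hypothesis at infinity. If the integral diverges, we construct smooth admissible solutions that are not optimal, provided that $r^{-2}(\log r)^2\log c(r)$ is bounded above or bounded away from zero at infinity. For the nonconservative form with two or more states, such solutions exist for every cost considered.

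**Keywords** Stochastic control · Verification theorem · Viscous Hamilton–Jacobi equation · Tychonoff solution · Carleman estimate

## 1 Introduction

A smooth solution of the optimality equations of a stochastic control problem need not produce an optimal control. Three kinds of hypotheses are used to exclude false solutions: growth conditions, one-sided bounds, and conditions on the controlled process.

Growth conditions go back to Tychonoff [1], who also found a nonzero solution of the heat equation with zero data. They are standard in verification theorems; see Fleming and Soner [2]. Da Lio and Ley [3] prove comparison for convex Hamilton–Jacobi equations in classes of polynomial growth.

One-sided bounds originate in Widder's uniqueness theorem for positive solutions of the heat equation [4]. Through the transformation of Hopf [5], it settles the case of a quadratic cost. For superquadratic power Hamiltonians, Barles, Quaas and Rodríguez-Paredes [6] prove uniqueness among solutions bounded on one side, even for data of arbitrary growth on the other. For all powers greater than one, Bidaut-Véron [7] shows that nonnegative solutions of the equation with gradient absorption obey a growth bound.

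Conditions on the controlled process appear in Josa-Fombellida and Rincón-Zapatero [8]. These authors replace the Hamilton–Jacobi–Bellman equation by a system for the optimal control itself, which they write in a nonconservative and a conservative form. Their verification theorem [8, Theorem 4.1] contains no growth condition. Instead, its Assumption A2 asks that certain stochastic integrals, involving the derivative of the closed-loop flow, have mean zero. They observe that this assumption is superfluous when there is no noise [8, Remark 4.3].

We ask when it is superfluous in the presence of noise, so that the equations alone certify optimality. For a Brownian motion steered at cost $c(|u|)$, the answer is governed by the test

$$\int^\infty \frac{\log c(r)}{r^2}\,dr<\infty .$$

When the test holds, every classical solution of the conservative system with Lipschitz terminal payoff is optimal (Theorem 4.1). No growth bound or one-sided bound is assumed, and admissibility is part of the conclusion. When the test fails, and subject to (iii) below, there are admissible solutions that are not optimal (Theorems 3.1 and 3.2). For example, the cost $c(r)=\cosh r-1$ leads in dimension one to

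$$\phi_t+\phi\phi_x+\phi_{xx}+(\tanh\phi)\,\phi_x^2=0,\qquad \phi(T,\cdot)=0 .$$

This problem has a nonzero smooth admissible solution. Without the last term, which is the case of quadratic cost, it has none. To our knowledge, neither the threshold nor the nonlinear counterexamples were known.

The scope of the results is restricted in three ways:

(i) the control is the drift, the noise is additive and isotropic, and the horizon is finite;

(ii) the running cost depends only on $|u|$ and satisfies Assumption B below, and the terminal payoff is Lipschitz;

(iii) necessity of the test is proved when $r^{-2}(\log r)^2\log c(r)$ is bounded above or bounded away from zero at infinity. Sufficiency does not need this proviso.

Several ideas used here have antecedents. For absorption of order zero, a Keller–Osserman condition gives uniqueness of nonnegative solutions, and without it uniqueness can fail for rapidly growing data; see Shishkov and Véron [9] and the references there. Our first counterexample is a nonlinear relative of the nonuniqueness of positive solutions of linear equations studied by Murata [10]. The second is a nonlinear relative of the example of Chung and Kim [11]. It uses a Gaussian Carleman weight, as in Escauriaza [12], whose center we send to infinity. Carleman estimates were applied to weakly superlinear gradient terms in controllability by Doubova et al. [13]. The positive result uses barriers of the type of Lasry and Lions [14], the two-point method of Ishii and Lions [15], and a doubling argument in the spirit of [16].

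Section 2 describes the problem and the two systems. Section 3 constructs the false solutions, Sect. 4 proves the verification theorem, and Sect. 5 concludes.

## 2 Control Problem

Subscripts denote partial derivatives, $\nabla$ and $\Delta$ act on the state variable, and $B(y,r)$ is a closed ball. The coordinates of $x\in\mathbb R^n$ are $x^1,\dots,x^n$, and $e_1$ is the first basis vector.

Fix $n\ge1$ and $0<T<\infty$, and let $w$ be an $n$-dimensional Brownian motion. The control takes values in $\mathbb R^n$, and the state obeys

$$d\xi(s)=u(s)\,ds+\sqrt2\,dw(s),\qquad \xi(t)=x. \tag{1}$$

The controller maximizes

$$J(t,x;u)=\mathrm E\Big\{S(\xi(T))-\int_t^T c(|u(s)|)\,ds\Big\}. \tag{2}$$

The following hypothesis is in force throughout.

**Assumption B** The function $c\in\mathcal C^\infty(\mathbb R)$ is even, $c(0)=0$, $c''>0$, and there is $k>1$ such that $rc'(r)\ge k\,c(r)$ for all $r\ge0$. The function $S\in\mathcal C^3(\mathbb R^n)$ is globally Lipschitz.

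Let $H(p)=\sup_r\{pr-c(r)\}$. This function is smooth, even and strictly convex, with $H(0)=0$ and $H'=(c')^{-1}$. For vectors we write $c(u)=c(|u|)$ and $H(p)=H(|p|)$. Then $\nabla c$ and $\nabla H$ are mutually inverse smooth maps. Young's inequality $p\cdot u\le c(u)+H(p)$ holds, with equality when $p=\nabla c(u)$. Since $S$ is Lipschitz, it shows that $J$ is well defined in $[-\infty,\infty)$.

**Definition 2.1** (Admissible Control) A feedback $\phi\in\mathcal C^{1,2}([0,T]\times\mathbb R^n;\mathbb R^n)$ is admissible if, for every $(t,x)$, equation (1) with $u(s)=\phi(s,\xi(s))$ has a pathwise unique strong solution on $[t,T]$. It is optimal if it maximizes (2) among admissible feedbacks for every $(t,x)$.

As $\phi$ is locally Lipschitz in $x$, admissibility means that the state does not explode.

Put $\gamma=\nabla c(\phi)$. For problem (1, 2), the system of [8, (9) and (18)] is

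$$\gamma_t+(\phi\cdot\nabla)\gamma+\Delta\gamma=0, \tag{3}$$

its conservative form [8, (20)] is

$$\gamma_t+\nabla\big(H(\gamma)+\operatorname{div}\gamma\big)=0, \tag{4}$$

and the final condition is

$$\gamma(T,\cdot)=\nabla S. \tag{5}$$

A solution always means a feedback of class $\mathcal C^{1,2}$ on $[0,T]\times\mathbb R^n$. The two forms agree when $\gamma$ is a gradient, and in particular when $n=1$. The invertibility and maximization hypotheses of [8, Theorem 4.1] hold automatically here. For an admissible solution of (3, 5), only Assumption A2 of that theorem remains.

Define

$$I_j=\int_1^\infty\frac{\log^+c(r)}{r^{j+1}}\,dr\quad(j=1,2),\qquad M(p)=\frac{H(p)}p\quad(p>0). \tag{6}$$

The test of the Introduction is $I_1<\infty$. The function $M$ is an increasing bijection of $(0,\infty)$.

**Lemma 2.1** *Let $\nu=1/(k-1)$.*

(i) *$c(\theta r)\le\theta^kc(r)$ for $0\le\theta\le1$, and $M(\lambda p)\le\lambda^\nu M(p)$ for $\lambda\ge1$.*

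(ii) *If $r=M(p)$, then $c(r)\le rp\le c(2r)$.*

(iii) *$I_j<\infty$ if and only if $\int_1^\infty p^{-1}M(p)^{-j}\,dp<\infty$.*

(iv) *If $I_1<\infty$, then $\log c(r)=O(r)$ as $r\to\infty$.*

*Proof* The function $c(r)/r^k$ is nondecreasing. With $p=c'(r)$ we have $H(p)=pr-c(r)\ge(1-1/k)\,pH'(p)$, so $H(p)/p^{1+\nu}$ is nonincreasing. This gives (i).

For (ii), note that $c(r)=\sup_{q>0}q\,(r-M(q))\le pr$ and $c(2r)\ge2rp-H(p)=rp$.

By Tonelli's theorem,

$$\int_1^\infty\frac{dp}{pM(p)^j}=j\int_{M(1)}^\infty\frac{\log M^{-1}(r)}{r^{j+1}}\,dr ,$$

so (iii) follows from (ii). Finally, monotonicity of $c$ gives $r^{-1}\log^+c(r)\le I_1$ for $r\ge1$. □

## 3 Necessity of the Integral Test

In this section $S=0$. The zero control then has payoff $0$. Every other admissible feedback has negative payoff at some initial condition, and so is not optimal. Our task is to find nonzero admissible solutions.

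Consider the scalar problem

$$p_t+H(p)_x=p_{xx},\qquad p(0,\cdot)=0. \tag{7}$$

If $p$ is a smooth solution on $[0,T]\times\mathbb R$, then

$$\phi(t,x)=-H'\big(p(T-t,x^1)\big)\,e_1 \tag{8}$$

solves (3), (4) and (5) in any dimension.

Besides the comparison principle for classical solutions on bounded domains, we use three standard facts from parabolic theory; see [17, Chaps. III and V].

(P1) A locally bounded distributional solution of the equation in (7) is smooth. Its derivatives on a compact set are bounded in terms of the supremum of $|p|$ on a neighborhood.

(P2) That equation has a global classical solution obeying the maximum principle in two situations: on $\mathbb R$ with bounded smooth initial data, and on a bounded interval with zero initial data and smooth boundary data vanishing near $t=0$.

(P3) Let $Q=(t/2,t)\times(x-\sqrt t,x+\sqrt t)$. Suppose that $p\in L^2_{\rm loc}$ solves $p_t+(bp)_x=p_{xx}$ in distributions near $\overline Q$, with $b$ measurable and $|b|\le t^{-1/2}$. Then $p$ is continuous and $|p(t,x)|^2\le Ct^{-3/2}\iint_Qp^2$, with an absolute constant $C$.

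In (P3), $p_t-p_{xx}$ is the $x$-derivative of an $L^2_{\rm loc}$ function. Hence $p_x\in L^2_{\rm loc}$, and the usual local estimate for weak solutions applies.

**Theorem 3.1** (False Solutions of One Sign) *Let $S=0$, $I_1=\infty$ and $I_2<\infty$. Then (3), (4) and (5) have a common smooth admissible solution that is not optimal.*

*Proof* Let $q'=H(q)$, $q(0)=1$. By Lemma 2.1(iii), $\int_1^\infty dq/H(q)=\infty$. Hence $q$ is defined on all of $\mathbb R$, is positive and increasing, and tends to infinity. It is a stationary solution of the equation in (7). The function $\mu=q'/q=M(q)$ is increasing, and

$$\int_0^\infty\frac{dx}{\mu(x)}=\int_1^\infty\frac{dq}{qM(q)^2}<\infty .$$

For $x\ge0$, put

$$\eta(x)=\int_0^x\exp\Big(-\frac12\int_y^x\mu\Big)dy,\qquad g(x)=\int_x^\infty\eta .$$

Tonelli's theorem and the monotonicity of $\mu$ give $g(0)\le2\int_0^\infty dy/\mu(y)<\infty$. Thus $g$ decreases strictly to zero, and $g''+\frac12\mu g'=-1$.

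On $\Sigma=\{(t,x):x>0,\ g(x)<t\le g(0)\}$ define

$$\theta=\frac{t-g(x)}{3g(0)},\qquad \underline p=q\theta .$$

There we have $0<\theta\le\frac13$, $\theta_x\ge0$ and $\theta_t=\theta_{xx}+\frac12\mu\theta_x$. Convexity gives $H(q)\ge H'(\underline p)(q-\underline p)$, so $H'(\underline p)\le\frac32\mu$. Using $q''=H'(q)\mu q$, we obtain

$$\frac{\underline p_t+H(\underline p)_x-\underline p_{xx}}q=\theta_t-\theta_{xx}-\big(2\mu-H'(\underline p)\big)\theta_x-\mu\theta\big(H'(q)-H'(\underline p)\big)\le0 .$$

So $\underline p$ is a subsolution.

For $R>0$, choose a smooth function $\chi_R$ with values in $[0,1]$ that vanishes near $t=0$ and equals $1$ for $t\ge g(R)$. Let $p_R$ solve (7) on $[-R,R]$ with

$$p_R(t,-R)=0,\qquad p_R(t,R)=q(R)\chi_R(t).$$

Comparison gives $0\le p_R\le q$. It also gives $p_R\ge\underline p$ on $\Sigma\cap\{x<R\}$, because $\underline p=0$ on the curve $t=g(x)$ and $\underline p\le q(R)$ on $x=R$.

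Extend $p_R$ by zero to $t<0$. By (P1), a subsequence converges locally, as $R\to\infty$, to a smooth solution $p$ that vanishes for $t\le0$. It satisfies $0\le p\le q$, and $p>0$ on $\Sigma$. Since $g\to0$, it is not identically zero on $(0,T)\times\mathbb R$.

The first component of (8) is nonpositive, and it is at least $-H'(1)$ where $x^1\le0$. Therefore $x\cdot\phi(t,x)\le H'(1)|x|$, and the Lyapunov function $1+|x|^2$ excludes explosion. □

This solution enters from infinity along the front $t=g(x)$, and $I_2<\infty$ makes the travel time finite. For a cost such as $e^{r^2}-1$ we have $I_2=\infty$, and another mechanism is required. It rests on the next estimate.

Given $\kappa>0$, set

$$\Lambda(s)=\kappa\,\frac{e^s}{s^2},\qquad\beta(s)=\frac{\sqrt{\Lambda(s)}}{12},$$

and fix $s_*\ge8$ with $\Lambda(s_*)\ge100$. With dots denoting derivatives in $s$, we have, for $s\ge s_*$,

$$\Lambda\ge100,\qquad0\le\dot\Lambda\le\Lambda,\qquad\ddot\Lambda\ge\Lambda/2,\qquad0\le\dot\beta\le\beta/2. \tag{9}$$

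On real functions of $(s,z)\in\mathbb R^2$ define

$$D=\partial_z+\frac z4,\qquad \mathcal P=\partial_s+D^*D-\dot\Lambda-\beta D .$$

A star denotes the formal adjoint. Norms and inner products are those of $L^2(ds\,dz)$.

**Lemma 3.1** (Carleman Estimate) *Let $y$ be smooth, with support in $s$ compact in $(s_*,\infty)$, and rapidly decreasing in $z$ together with its derivatives. Then*

$$\|\sqrt\Lambda\,y\|^2+\|Dy\|^2\le9\,\|\mathcal Py\|^2. \tag{10}$$

*Proof* The symmetric and antisymmetric parts of $\mathcal P$ are

$$\mathcal P_+=-\partial_z^2+\frac{z^2}{16}-\frac14-\dot\Lambda-\frac{\beta z}4,\qquad\mathcal P_-=\partial_s-\beta\partial_z .$$

Integration by parts gives

$$2\langle\mathcal P_+y,\mathcal P_-y\rangle=\iint\Big(\ddot\Lambda-\frac{\beta^2}4+\Big(\dot\beta+\frac\beta2\Big)\frac z4\Big)y^2,\qquad\int\frac z4\,y^2\,dz=\int y\,Dy\,dz .$$

Write $X=\|\sqrt\Lambda\,y\|$, $Y=\|Dy\|$ and $Z=\|\mathcal P_+y\|$. By (9),

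$$\|\mathcal Py\|^2\ge Z^2+\Big(\frac12-\frac1{576}\Big)X^2-\frac{XY}{12}.$$

Moreover,

$$Y^2=\langle\mathcal P_+y,y\rangle+\langle\dot\Lambda y,y\rangle+\langle\beta y,Dy\rangle\le\frac{XZ}{10}+X^2+\frac{XY}{12},$$

which implies $Y^2\le2X^2+Z^2$. Thus $2XY\le X^2+Y^2\le3X^2+Z^2$, and so

$$\|\mathcal Py\|^2\ge\tfrac13(X^2+Z^2)\ge\tfrac19(X^2+Y^2).\qquad\square$$

**Theorem 3.2** (False Solutions Bounded in Space) *Let $S=0$, and suppose that for some $a>0$ and all large $r$*

$$\log c(r)\ge a\,r^2/(\log r)^2. \tag{11}$$

*Then (3), (4) and (5) have a common smooth admissible solution that is not optimal and satisfies $|\phi(t,x)|\le C(T-t)^{-1/2}$ for $t<T$.*

*Proof* Take $\kappa=a/54$. Let $s_0>s_*+2$ be large, with $t_0=e^{-s_0}\le T$, and put $\Omega=(s_0,\infty)\times\mathbb R$.

*Step 1: change of variables.* For $0<t<t_0$, let

$$s=-\log t,\qquad\rho(s)=\frac{\sqrt\kappa}{12}\log s,\qquad z=\frac{x-\rho(s)}{\sqrt t},\qquad\omega=\exp\Big(\frac s2+\Lambda(s)-\frac{z^2}8\Big).$$

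Since $\dot\rho=\sqrt t\,\beta$, we have $t\partial_t=-\partial_s-(z/2-\beta)\partial_z$ and $\sqrt t\,\partial_x=\partial_z$. We also have

$$\omega^{-1}\partial_z(\omega f)=-D^*f,\qquad z/2-D^*=D,\qquad DD^*=D^*D+\tfrac12 .$$

These identities give $t(\partial_t-\partial_x^2)(\omega f)=\omega\,\mathcal P^*f$. Hence, for $p=\omega f$ and any flux $F$,

$$p_t+F_x=p_{xx}\quad\Longleftrightarrow\quad\mathcal P^*f=D^*\big(\sqrt t\,F/\omega\big). \tag{12}$$

*Step 2: the linear problem.* Let $\mathcal R$ be the closure of $\mathcal P\,\mathcal C_c^\infty(\Omega)$ in $L^2(\Omega)$. For $g\in L^2(\Omega)$, (10) shows that the functional $\mathcal Py\mapsto\langle g,Dy\rangle$ is well defined and has norm at most $3\|g\|$. The Riesz theorem provides a linear map $\mathcal G:L^2(\Omega)\to\mathcal R$ with

$$\mathcal P^*\mathcal Gg=D^*g\ \text{ in distributions on }\Omega,\qquad\|\mathcal G\|\le3 .$$

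We claim that $\mathcal R\ne L^2(\Omega)$. Choose $\chi\in\mathcal C_c^\infty(s_0-2,s_0+1)$ with $\chi=1$ on $[s_0-1,s_0]$ and $|\dot\chi|\le2$. The function $y_0=\chi e^{\Lambda-z^2/8}$ satisfies $Dy_0=0$, so $\mathcal Py_0=\dot\chi e^{\Lambda-z^2/8}$.

If the claim were false, there would be $y_j\in\mathcal C_c^\infty(\Omega)$ with $\mathcal Py_j\to\mathcal Py_0$ in $L^2(\Omega)$. Apply (10) to $y_0-y_j$, keep only $s_0-1\le s\le s_0$ on the left, and let $j\to\infty$. This yields

$$\int_{s_0-1}^{s_0}\Lambda e^{2\Lambda}\,ds\le36\int_{s_0-2}^{s_0-1}e^{2\Lambda}\,ds,$$

which contradicts (9). Hence there is $f_0\perp\mathcal R$ with $\|f_0\|=1$, and it satisfies $\mathcal P^*f_0=0$.

*Step 3: a truncated nonlinear problem.* Put $r(t)=1/(6\sqrt t)$ and

$$F(t,p)=\int_0^p\max\big\{-r(t),\min\{H'(q),r(t)\}\big\}\,dq .$$

Then $F(t,p)=H(p)$ whenever $|p|\le c'(r(t))$. The map $\mathcal N(f)=\sqrt t\,F(t,\omega f)/\omega$ is Lipschitz on $L^2(\Omega)$ with constant $1/6$, and $\mathcal N(0)=0$. By the contraction principle, the equation

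$$f=f_0+\mathcal G\mathcal N(f)$$

has a solution, and $0<\|f\|\le2$. By (12), $p=\omega f$ is a nonzero distributional solution of $p_t+F(t,p)_x=p_{xx}$ on $(0,t_0)\times\mathbb R$.

*Step 4: removal of the truncation.* Since $|F(t,p)|\le r(t)|p|$, we may use (P3). We have $dx\,dt=t^{3/2}dz\,ds$, so $|p(t,x)|\le C\|f\|\sup_Q\omega$. On $Q$ the logarithmic time $s'$ lies in $[s,s+\log2]$, so $\Lambda(s')\le2\Lambda(s)$ and $\rho(s')\ge\rho(s)$. Therefore

$$|p(t,x)|\le C\exp\Big(\frac s2+2\Lambda(s)-\frac{\big((\rho(s)-x-1)^+\big)^2}{8t}\Big), \tag{13}$$

with $C$ independent of $s_0$. If $s_0$ is large, this gives $|p|\le e^{3\Lambda(s)}$.

On the other hand, $r=r(t)$ satisfies $r^2=e^s/36$ and $0<\log r\le s/2$. For large $s_0$, (11) gives

$$\log c'(r)\ge\log c(r)-\log r\ge\frac a2\,\frac{r^2}{(\log r)^2}\ge\frac a{18}\,\frac{e^s}{s^2}=3\Lambda(s).$$

Thus $F(t,p)=H(p)$ and $|H'(p)|\le r(t)$ on all of $(0,t_0)\times\mathbb R$.

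*Step 5: the initial condition and admissibility.* As $t\to0$ we have $t(s+\Lambda)\to0$ and $\rho\to\infty$. By (13), $p\to0$ locally uniformly in $x$. Extend $p$ by zero to $t\le0$.

Choose $t_1<t_0$ with $p(t_1,\cdot)\not\equiv0$. This function is bounded and smooth. For $t\ge t_1$, replace $p$ by the solution with this initial value given by (P2). The resulting function is a continuous distributional solution on $\mathbb R^2$, so it is smooth by (P1). It solves (7), and $|H'(p)|\le r(\min\{t,t_1\})$.

The feedback (8) is therefore nonzero and obeys the stated bound. That bound is integrable in time, so the state does not explode. □

For the nonconservative form with several states, a much simpler example works for every cost.

**Proposition 3.1** (Nonconservative Form) *Let $S=0$ and $n\ge2$. Then (3, 5) has a smooth admissible solution that is not optimal.*

*Proof* By [1], there is a smooth solution $\vartheta$ of $\vartheta_t=\vartheta_{xx}$ on $\mathbb R^2$ that vanishes for $t\le0$ and has $\vartheta(t,0)=e^{-1/t^2}$ for $t>0$. Put $\gamma(t,x)=\vartheta(T-t,x^2)\,e_1$, which depends only on time and the second coordinate. Then $\phi=\nabla H(\gamma)$ is parallel to $e_1$, so $(\phi\cdot\nabla)\gamma=0$ and (3, 5) hold. The coordinate $\xi^2$ is uncontrolled, and $\xi^1$ is obtained from it by integration. Hence $\phi$ is admissible and nonzero. □

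## 4 Sufficiency of the Integral Test

In Lemmas 4.1–4.4 and Propositions 4.1 and 4.2 we assume $I_1<\infty$.

Given a solution of (4, 5), define

$$v(t,x)=S(x)+\int_{T-t}^T\big(H(\gamma)+\operatorname{div}\gamma\big)(s,x)\,ds. \tag{14}$$

Then $\nabla v(t,\cdot)=\gamma(T-t,\cdot)$ and $v(0,\cdot)=S$. Moreover, $v\in\mathcal C^{1,2}([0,T]\times\mathbb R^n)$ solves

$$v_t=\Delta v+H(\nabla v). \tag{15}$$

The main step is to show that any $\mathcal C^{1,2}$ solution $v$ of (15) obeys a growth bound if its initial value does. The lower bound comes from a barrier. For the upper bound, we show that a high peak cannot be very narrow, that it spreads to a ball of fixed size, and that it then forces $v(T,0)$ to be large. The next three lemmas give these steps in reverse order.

**Lemma 4.1** (Transport) *There is $\ell\ge1$, depending only on $c$ and $n$, such that for $0\le t<t+h\le T$ and all $x,y$,*

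$$v(t+h,x)\ge\min_{B(y,\ell)}v(t,\cdot)-nh-h\,c\big(2|x-y|/h\big).$$

*Proof* Let $G(q)=1+\min\{q^2,H(q)/(2n)\}$. By Lemma 2.1(iii), $\ell_0=\int_0^\infty dq/G(q)$ is finite, while $\int_0^\infty q\,dq/G(q)=\infty$. So the solution of

$$\psi''=G(\psi'),\qquad\psi(0)=\psi'(0)=0,$$

is nonnegative on $(-\ell_0,\ell_0)$ and tends to infinity at both ends. The function $\Psi(x)=\sum_i\psi(x^i)$ satisfies $\Delta\Psi\le n+\frac12H(\nabla\Psi)$ on the corresponding cube.

Take $\ell=\max\{1,\sqrt n\,\ell_0\}$ and $b=(x-y)/h$, and set

$$\underline v(t+\tau,x')=\min_{B(y,\ell)}v(t,\cdot)-\Psi(x'-y-\tau b)-\tau\big(n+c(2b)\big).$$

Young's inequality gives $b\cdot\nabla\Psi\le\frac12c(2b)+\frac12H(\nabla\Psi)$, so $\underline v$ is a subsolution of (15) on the moving cube. It lies below $v$ at $\tau=0$ and tends to $-\infty$ at the lateral boundary. Hence $\underline v\le v$, and we evaluate at $(t+h,x)$. □

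**Lemma 4.2** (Expansion) *There is $K_0=K_0(n)\ge1$ with the following property. Let $A,P>0$, $N=M(P)\ge K_0$ and $\tau=8\ell/N$, with $t+\tau\le T$. Suppose that $v\ge0$ on $[t,t+\tau]\times B(y,3\ell)$ and $v(t,\cdot)\ge A$ on $B(y,K_0/N)$. Then*

$$v(t+\tau,\cdot)\ge A/2-8\ell P\quad\text{on }B(y,\ell).$$

*Proof* Let $\Theta(x)=\exp\big(\frac12\sqrt{1+|x|^2}\big)$. The ratio $(\Delta\Theta-|\nabla\Theta|)/\Theta$ tends to $-\frac14$ at infinity. Hence $\Delta\Theta-|\nabla\Theta|\le(C_0-\Theta)/8$ for some $C_0\ge1$. It follows that

$$\zeta(s,x)=1-\frac{e^{-s/8}\Theta(x)+C_0(1-e^{-s/8})}{4C_0},\qquad s\ge0,$$

satisfies $\zeta_s\le\Delta\zeta+|\nabla\zeta|$ and $\zeta\le1$. With $K_0=2\log(4C_0)$, we have

$$\zeta\le0\ \text{ if }|x|\ge s/4+K_0,\qquad\zeta\ge\tfrac12\ \text{ if }1+|x|\le s/4 .$$

Since $H(p)\ge N|p|-c(N)$, the function

$$\underline v(t+s,x)=A\,\zeta\big(N^2s,N(x-y)\big)-c(N)s$$

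is a subsolution of (15). As $N^2\tau/4=2\ell N$, it lies below $v$ on the parabolic boundary of $[t,t+\tau]\times B(y,3\ell)$, and hence inside. At $s=\tau$ it is at least $A/2-c(N)\tau$ on $B(y,\ell)$. Finally, $c(N)\tau\le8\ell P$ by Lemma 2.1(ii). □

**Lemma 4.3** (Width of a Peak) *Let $A,\varepsilon,r>0$ satisfy*

$$\sqrt n\,\varepsilon\le r,\qquad\varepsilon^2H(16A/r)\le A, \tag{16}$$

*and put $t'=(t-\varepsilon^2)^+$. Suppose that $v(t,y)\ge A$, that $0\le v\le2A$ on $[t',t]\times B(y,2r)$, and that $v(0,\cdot)\le A/2$ on $B(y,2r)$. Then $v(t,\cdot)\ge A/3$ on $B(y,\varepsilon/16)$.*

*Proof* Write $d=|x-x'|$. On the compact set $t'\le s\le t$, $|x-y|\le r$, $d\le\varepsilon$, consider

$$\Phi=v(s,x)-\frac34v(s,x')-\frac A2-2A\Big(\frac{t-s}{\varepsilon^2}+\frac{|x-y|^2}{r^2}+\frac{2d}\varepsilon-\frac{d^2}{\varepsilon^2}\Big).$$

The hypotheses give $\Phi\le0$ whenever $d=0$, $d=\varepsilon$, $|x-y|=r$ or $s=t'$. Suppose that $\Phi$ has a positive maximum, and let $e=(x-x')/d$ at a maximum point.

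Sum the second-order conditions in the direction $(e,-e)$ and in the directions $(e',e')$, where $e'$ runs through an orthonormal basis of $e^\perp$. This gives

$$\Delta v(s,x)-\frac34\Delta v(s,x')\le\frac{4nA}{r^2}-\frac{16A}{\varepsilon^2}\le-\frac{12A}{\varepsilon^2}.$$

The first-order conditions give $\nabla v(s,x)=\frac34\nabla v(s,x')+q$ with $|q|\le4A/r$. By convexity and (16),

$$H(\nabla v(s,x))-\frac34H(\nabla v(s,x'))\le\frac14H(4q)\le\frac A{\varepsilon^2}.$$

Equation (15) now yields $\Phi_s\le-9A/\varepsilon^2$, whereas $\Phi_s\ge0$ at the maximum. Therefore $\Phi\le0$ everywhere. Taking $s=t$, $x=y$ and $d\le\varepsilon/16$, we get $\frac34v(t,x')\ge A/4$. □

We apply these lemmas with the parameters

$$N_j=M(2^j),\qquad A_j=54\,\ell\,2^j,\qquad\varepsilon_j=16K_0/N_j\qquad(j\ge0).$$

**Lemma 4.4** *There are $r_j>0$ with $\sum_jr_j<\infty$ such that $(A_j,\varepsilon_j,r_j)$ satisfies (16) for all large $j$.*

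*Proof* For a sufficiently large constant $K$, (16) follows from

$$r_j\ge K/N_j,\qquad K\,M(K2^j/r_j)\le r_jN_j^2. \tag{17}$$

Call $j$ good if $M(2^jN_j)\le2N_j$, and bad otherwise.

For good $j$, take $r_j=2K/N_j$, which satisfies (17). These radii are summable, because $\sum_j1/N_j<\infty$ by Lemma 2.1(iii).

For bad $j$, take $r_j=N_j^{-\delta}$ with $\delta=1/(2\nu+2)$. By Lemma 2.1(i), (17) holds as soon as $N_j^{1/2}\ge K^{\nu+1}$. For $i\ge0$, the indices with $2^i\le N_j<2^{i+1}$ form a finite block of consecutive integers. If $j$ is a bad index in this block, then

$$N_{j+i+1}\ge M(2^jN_j)>2N_j\ge2^{i+1}.$$

So $j$ is among the last $i+1$ members of the block. Apart from finitely many terms, the bad radii thus sum to at most $\sum_i(i+1)2^{-i\delta}<\infty$. □

Call a function of $x$ *moderate* if its absolute value is at most $c(K(1+|x|))$ for some $K$. Since $\lambda c(r)\le c(\lambda r)$ for $\lambda\ge1$, the moderate functions form a vector space that contains the Lipschitz functions.

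**Proposition 4.1** (A Priori Bound) *Let $v$ solve (15) with $v(0,\cdot)$ moderate, and let $T'<T$. Then there is $K$ such that $|v(t,x)|\le c(K(1+|x|))$ on $[0,T']\times\mathbb R^n$.*

*Proof* Lemma 4.1 gives $v(t,x)\ge\min_{B(x,\ell)}v(0,\cdot)-nT$, which is the lower bound.

Consequently there is $K_1$ such that, for every $R\ge1$ and $L=c(K_1R)$, the solution $\tilde v=v+L$ satisfies

$$\tilde v\ge0\ \text{ on }[0,T]\times B(0,R+4\ell),\qquad\tilde v(0,\cdot)\le2L\ \text{ on }B(0,R+4\ell),\qquad\tilde v(T,0)\le2L .$$

Put $h_0=(T-T')/2$. Choose $j_0$, independent of $R$, such that $\sum_{j\ge j_0}2r_j\le1$ and, for $j\ge j_0$, (16) holds, $N_j\ge K_0$ and $8\ell/N_j\le h_0$. Let $i$ be the least index $i\ge j_0$ with

$$A_i>54\big(2L+nT+T\,c(4R/h_0)\big). \tag{18}$$

Then $A_i\le c(KR)$ with $K$ independent of $R$. It suffices to show that $\tilde v<A_i$ on $[0,T']\times B(0,R)$.

Suppose that $\tilde v(t_i,y_i)\ge A_i$ at some point of this set. Given $(t_j,y_j)$ with $\tilde v(t_j,y_j)\ge A_j$, consider the cylinder

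$$[(t_j-\varepsilon_j^2)^+,t_j]\times B(y_j,2r_j).$$

If it contains a point where $\tilde v>2A_j=A_{j+1}$, call that point $(t_{j+1},y_{j+1})$ and continue. All these cylinders lie in the compact set $[0,T']\times B(0,R+1)$, so the process stops at some $j\ge i$.

Lemma 4.3 then gives $\tilde v(t_j,\cdot)\ge A_j/3$ on $B(y_j,K_0/N_j)$. Lemma 4.2 with $P=2^j$ gives

$$\tilde v\ge A_j/6-8\ell\,2^j=A_j/54\quad\text{on }B(y_j,\ell)$$

at a time not later than $T-h_0$. By Lemma 4.1,

$$2L\ge\tilde v(T,0)\ge A_j/54-nT-T\,c(4R/h_0),$$

which contradicts (18). □

**Proposition 4.2** (Comparison) *Let $v_1,v_2\in\mathcal C^{1,2}([0,T]\times\mathbb R^n)$ solve (15), with moderate initial values and $v_1(0,\cdot)\le v_2(0,\cdot)$. Then $v_1\le v_2$.*

*Proof* Fix $T'<T$, and let $K$ be a constant from Proposition 4.1 that is valid for both solutions. Choose $h>0$ with $2Kh\le1$ and $(2K)^kh^{k-1}\le1$. By iteration and continuity, it is enough to show that the inequality at a time $t_0$ implies the inequality at $t_0+\tau\le T'$, for $0<\tau\le h$.

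Put $W_i(s,\cdot)=v_i(t_0+\tau-s,\cdot)$. Run (1) from $(0,x)$ with the feedback $u=\nabla H(\nabla W_1)$, up to the minimum $\tau_R$ of $\tau$ and the exit time from $B(0,R)$, where $R>|x|$. Let $Y_R=\int_0^{\tau_R}c(u)\,ds$. Itô's formula and Young's inequality give

$$W_1(0,x)=\mathrm E\{W_1(\tau_R,\xi(\tau_R))-Y_R\},\qquad W_2(0,x)\ge\mathrm E\{W_2(\tau_R,\xi(\tau_R))-Y_R\}. \tag{19}$$

By Jensen's inequality and Lemma 2.1(i),

$$c\Big(2K\int_0^{\tau_R}|u|\,ds\Big)\le\frac1h\int_0^{\tau_R}c(2Kh|u|)\,ds\le Y_R .$$

Convexity of $c$ therefore yields

$$|W_i(\tau_R,\xi(\tau_R))|\le c\big(K(1+|\xi(\tau_R)|)\big)\le\tfrac12(Z+Y_R), \tag{20}$$

where $Z=c\big(2K(1+|x|+\sqrt2\max_{s\le\tau}|w(s)|)\big)$. The variable $Z$ is integrable by Lemma 2.1(iv).

The equality in (19), together with (20), gives $\mathrm EY_R\le\mathrm EZ-2W_1(0,x)$. So the increasing limit $Y=\lim_RY_R$ is integrable. On $\{\tau_R<\tau\}$, (20) gives $c(KR)\le Z+Y$, so the probability of this event tends to zero. Subtracting the relations in (19) and using $W_1(\tau,\cdot)\le W_2(\tau,\cdot)$, we obtain

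$$W_1(0,x)-W_2(0,x)\le\mathrm E\big\{(Z+Y)\mathbf 1_{\{\tau_R<\tau\}}\big\}\longrightarrow0 .\qquad\square$$

**Theorem 4.1** (Unconditional Verification) *Let $I_1<\infty$, and let $K_S$ be the Lipschitz constant of $S$. Then (4, 5) has at most one solution of class $\mathcal C^{1,2}$. Any such solution satisfies $|\phi|\le H'(K_S)$, is admissible, and is optimal. If $n=1$, the same holds for (3, 5).*

*Proof* Define $v$ by (14). Proposition 4.2 shows that $S$ determines $v$, and hence $\phi$. Comparing $v(t,x)$ with the solution $v(t,x+y)+K_S|y|$, for each $y$, gives $|\nabla v|\le K_S$. Thus $|\gamma|\le K_S$ and $|\phi|\le H'(K_S)$, so $\phi$ is admissible.

For any admissible control $u$, Itô's formula gives

$$S(\xi(T))-\int_t^Tc(u)\,ds=v(T-t,x)-\int_t^T\big(c(u)+H(\gamma)-u\cdot\gamma\big)ds+\sqrt2\int_t^T\gamma\cdot dw,$$

where $\gamma$ is evaluated at $(s,\xi(s))$. The stochastic integral has mean zero because $\gamma$ is bounded. The other integrand on the right is nonnegative and vanishes for $u=\phi$. Hence $J(t,x;u)\le v(T-t,x)=J(t,x;\phi)$. □

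**Corollary 4.1** (Integral Test) *Suppose that $r^{-2}(\log r)^2\log c(r)$ is bounded above, or has a positive lower limit, as $r\to\infty$. For every $n\ge1$ and $T>0$, the following are equivalent:*

(a) *$\int^\infty r^{-2}\log c(r)\,dr<\infty$;*

(b) *$\int^\infty dp/H(p)<\infty$;*

(c) *for every $S$ as in Assumption B, every admissible solution of (4, 5) is optimal;*

(d) *the only $\mathcal C^{1,2}$ solution of (15) with zero initial value is zero.*

*Proof* Conditions (a) and (b) are equivalent by Lemma 2.1(iii). They imply (c) by Theorem 4.1 and (d) by Proposition 4.2.

Suppose that (a) fails. If the quantity in the hypothesis is bounded above, then $I_2<\infty$, since $\int^\infty r^{-1}(\log r)^{-2}dr$ converges, and Theorem 3.1 applies. If it has a positive lower limit, Theorem 3.2 applies. In both cases (c) fails for $S=0$, and (14) shows that (d) fails as well. □

*Remark 4.1* Let $c(r)=\exp(r^\alpha)$ for large $r$, so that $H(p)$ is of order $p(\log p)^{1/\alpha}$. Unconditional verification for (4, 5) holds exactly when $\alpha<1$. Theorem 3.1 covers $1\le\alpha<2$, and Theorem 3.2 covers $\alpha\ge2$. On the finer scale $c(r)=\exp\big(r/(\log r)^\alpha\big)$, it holds exactly when $\alpha>1$.

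*Remark 4.2* Rescaling $t$ and $x$ by the same factor changes the noise intensity in (3) and (4) and leaves $c$ unchanged. The false solutions therefore exist for arbitrarily small positive noise. Thus the observation in [8, Remark 4.3], that Assumption A2 is unnecessary without noise, does not extend to small noise.

## 5 Conclusions

For drift control of Brownian motion under Assumption B, the verification theorem of [8] holds for the conservative system without Assumption A2, and without assuming admissibility, whenever $\int^\infty r^{-2}\log c(r)\,dr$ converges. Among the costs covered by Corollary 4.1 this cannot be improved, and it already fails for $c(r)=\cosh r-1$. For the nonconservative system the same test applies when there is one state. With two or more states, Assumption A2 cannot be dropped for any of these costs.

For the conservative system, the only costs left undecided are those with $I_2=\infty$ for which (11) fails for every $a>0$. For such a cost, $r^{-2}(\log r)^2\log c(r)$ has lower limit zero and upper limit infinity.
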